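# Sharp Corrector Tolerances in a Euclidean Predictor-Corrector Method for Two Classes of Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

In the predictor-corrector method of Bao, Huang, and Xia, the predictor uses a $\mu$-approximation of the bifunction, and the corrector subproblem may be solved with an error in value of $E$ times the squared length of the predictor step. We ask how large $E$ can be, for the Euclidean auxiliary function, a constant step size, and $0<\mu\le1$. On convex minimization problems in $R^n$ that have a solution, convergence to a solution is guaranteed if and only if $E<\mu+\mu^2/2$, and the iterates then have finite length. No growth condition or Kurdyka–Łojasiewicz inequality is needed. The proof rests on a length bound for approximate projections onto nested convex sets. For mixed variational inequalities with an $r$-strongly monotone, $L$-Lipschitz operator, we find the critical value of $E$ for small step sizes, without deciding the case of equality. It is $2\mu r^2/L^2$ when $r^2/L^2\le1/2$.

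## 1. Introduction

Equilibrium problems place convex minimization and variational inequalities in a common format. Given a nonempty closed convex set $C\subseteq R^n$ and a bifunction $f$, the task is to

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge0\quad\forall y\in C.\tag{EP}$$

We consider bifunctions

$$f(x,y)=\langle F(x),y-x\rangle+\varphi(y)-\varphi(x),\tag{1}$$

where $F:C\to R^n$ is monotone and $L$-Lipschitz and $\varphi:C\to R$ is convex and lower semicontinuous (l.s.c.). Then (EP) is a mixed variational inequality. For $F=0$ it is the minimization of $\varphi$ on $C$.

Proximal subproblems can seldom be solved exactly. The classical analyses impose summability conditions on the errors [2, 3], and Solodov and Svaiter [4] allow a fixed relative error by adding a projection step. Bao, Huang, and Xia [1] use an unusual rule. They predict a point $x^{k+}$ with a $\mu$-approximation in the sense of [5], and then solve the *next* subproblem to accuracy

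$$\varepsilon_k\le E_k\|x^k-x^{k+}\|^2$$

in value. The tolerance is thus known before the subproblem is started. Their Theorem 15 proposes constants $E_k$ under strong pseudomonotonicity, with a modulus at least of the order of the reciprocal step size. We ask for the largest constant that this rule can bear.

Existing results do not settle this even for $F=0$. Finite length of inexact descent sequences is usually derived from a Kurdyka–Łojasiewicz (KL) inequality [6], which convex functions can violate [7]. Exact proximal sequences for convex functions have finite length because they are self-contracted [8, 9]. This theory extends to all norms on $R^n$ [10] and to a relaxation whose parameter is smaller than $1/n$ [11], but the errors considered here are not small. Sharp one-step constants for other relative error models appear in [12, 13].

Our contributions are as follows.

First, for convex minimization the critical constant is $\mu+\mu^2/2$ (Theorem 7). The main tool is Theorem 4: a point that follows nested convex sets in $R^n$, each time moving at most a fixed multiple of the necessary distance, travels a bounded length. The multiple may be arbitrarily large. As a consequence, convexity can replace the KL inequality in the descent scheme of [6] (Corollary 6).

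Second, for strongly monotone problems and small step sizes, we compute the critical constant as a function of $\mu$ and $r/L$ (Theorems 10 and 11). We have not found these results in the literature.

We write $s_+=\max\{s,0\}$ and set $\varphi=+\infty$ outside $C$. Section 2 states the algorithm and its basic inequalities. Section 3 treats convex minimization, Section 4 treats variational inequalities, and Section 5 concludes.

## 2. Main Algorithm

Fix $\alpha>0$, $E\ge0$, and $\mu\in(0,1]$, which is the range of $\mu$ in [5]. The following is Algorithm 20 of [1] with the auxiliary function $\frac12\|y-x\|^2$ and without the stopping test. We write $p_k$ for $x^{k+}$.

**Algorithm 1.**

*Step 1.* Choose $x_0\in C$ and set $k=0$.

*Step 2 (predictor).* Choose a convex function $\bar f_k\le f(x_k,\cdot)$ on $C$ and a point $p_k$ such that

$$p_k=\arg\min_{y\in C}\{\alpha\bar f_k(y)+\tfrac12\|y-x_k\|^2\},\qquad f(x_k,p_k)\le\mu\bar f_k(p_k).\tag{2}$$

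*Step 3 (corrector).* Choose $x_{k+1}\in C$ such that

$$\alpha f(p_k,x_{k+1})+\tfrac12\|x_{k+1}-p_k\|^2\le\min_{y\in C}\{\alpha f(p_k,y)+\tfrac12\|y-p_k\|^2\}+E\|x_k-p_k\|^2.\tag{3}$$

Increase $k$ by one and return to Step 2.

**Definition 2.** A *run* is any sequence $\{x_k\}$ obtained in this way. We denote by $z_k$ the exact minimizer in (3). An iteration is *exact* if $\bar f_k=f(x_k,\cdot)$ and $x_{k+1}=z_k$.

Exact iterations are always admissible, because they have $f(x_k,p_k)\le0$. Put $A=\alpha F$, $\psi=\alpha\varphi$, $\eta=\alpha L$, and

$$\begin{gathered}g_k=x_k-p_k,\qquad t_k=x_{k+1}-p_k,\qquad q_k=p_k-z_k,\\ h_k=-\alpha f(x_k,p_k),\qquad u_k=\alpha f(p_k,x_{k+1}),\\ e_k=-\alpha\bar f_k(p_k)-\|g_k\|^2,\qquad \sigma_k=(e_k+\|g_k\|^2)^{1/2}.\end{gathered}\tag{4}$$

**Lemma 3.** *Suppose that $\eta\le1$ and $E\le3/2$. Then $e_k\ge0$ and*

$$\alpha f(x_k,y)\ge\langle g_k,y-x_k\rangle-e_k=\langle g_k,y-p_k\rangle-\sigma_k^2\quad\forall y\in C,\tag{5}$$

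$$h_k\ge\mu\sigma_k^2,\tag{6}$$

$$u_k+\tfrac12\|t_k\|^2+\tfrac12\|q_k\|^2\le E\|g_k\|^2,\tag{7}$$

$$\tfrac12\|t_k+q_k\|^2\le E\|g_k\|^2,\tag{8}$$

$$u_k\le e_{k+1}+\langle g_{k+1},t_k\rangle,\tag{9}$$

$$\|t_k\|\le5\sigma_k,\qquad\|q_k\|\le3\sigma_k.\tag{10}$$

*Proof.* Optimality of $p_k$ gives $\alpha\bar f_k(y)\ge\alpha\bar f_k(p_k)+\langle g_k,y-p_k\rangle$. This implies (5), and $y=x_k$ gives $e_k\ge0$. Inequality (6) is the test in (2).

Optimality of $z_k$ gives $\alpha f(p_k,y)\ge\alpha f(p_k,z_k)+\langle q_k,y-z_k\rangle$. Taking $y=p_k$ shows that the minimum in (3) is at most $-\frac12\|q_k\|^2$, which proves (7). The objective in (3) is strongly convex with modulus 1 and $x_{k+1}-z_k=t_k+q_k$, so (8) holds.

By monotonicity, $u_k\le-\alpha f(x_{k+1},p_k)$. Hence (5) at index $k+1$ gives (9). Finally, by (1), (5), and (6),

$$u_k=\alpha f(x_k,x_{k+1})+h_k+\langle A(p_k)-A(x_k),t_k\rangle\ge-2\sigma_k\|t_k\|-\sigma_k^2.$$

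With (7), this yields $(\|t_k\|-2\sigma_k)^2+\|q_k\|^2\le9\sigma_k^2$, and (10) follows. □

## 3. Convergence Analysis

We begin with the geometric result. Its case $\Lambda=1$ follows from the theory of self-contracted curves [8, 9]. The averaging over directions in the proof is adapted from the mean width argument of Manselli and Pucci [8].

**Theorem 4.** *Let $K_0\supseteq\dots\supseteq K_N$ be closed convex subsets of $R^m$, and let $\Lambda\ge1$. Suppose that $y_k\in K_k$ and*

$$\|y_{k+1}-y_k\|\le\Lambda\operatorname{dist}(y_k,K_{k+1})\qquad(0\le k<N).$$

*Then $\sum_{k<N}\|y_{k+1}-y_k\|\le c(m,\Lambda)\operatorname{dist}(y_0,K_N)$, where $c(m,\Lambda)$ depends only on $m$ and $\Lambda$.*

*Proof.* After deleting each index $k$ with $y_k=y_{k+1}$, we may assume that $s_k=\|y_{k+1}-y_k\|>0$. Projecting $y_k$ onto $K_{k+1}$ gives a unit vector $\xi_k$ with

$$\langle\xi_k,y_k-z\rangle\ge s_k/\Lambda\qquad\forall z\in K_{k+1}.\tag{11}$$

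A *block* is a nonempty set $I=\{a,\dots,b-1\}$ of consecutive indices. Put

$$\ell(I)=\sum_{k\in I}s_k,\qquad K(I)=K_b,\qquad\Gamma(I)=\operatorname{conv}(\{0\}\cup\{\xi_k:k\in I\}).$$

Let $\operatorname{vol}_d(I)$ be the largest $d$-volume of a parallelepiped spanned by $d$ of the vectors $\xi_k$, $k\in I$, with repetitions allowed. Call $I$ *$\gamma$-exposed* if there are $u\in\Gamma(I)$ and $j\in I$, called witnesses, such that

$$\langle u,y_j-z\rangle\ge\gamma\ell(I)\qquad\forall z\in K(I).$$

By (11), a block with one element is $1/\Lambda$-exposed. The union of two adjacent $\gamma$-exposed blocks is $\gamma/2$-exposed, by the witnesses of the block with larger $\ell$. Also, (11) and $\|y_j-y_k\|\le\ell(I)$ give

$$\langle u,y_j-z\rangle\ge-\ell(I)\qquad\forall u\in\Gamma(I),\ j\in I,\ z\in K(I).\tag{12}$$

(1°) *Every block is exposed.* We prove by induction on $d=0,\dots,m$ that there are $\delta_d,\gamma_d\in(0,1]$, depending only on $d$ and $\Lambda$, such that every block with $\operatorname{vol}_{d+1}(I)<\delta_d$ is $\gamma_d$-exposed. For $d=0$ this is vacuous with $\delta_0=\gamma_0=1$. For $d\ge1$ set

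$$\delta=\delta_{d-1},\qquad\gamma=\tfrac12\min\{\gamma_{d-1},1/\Lambda\},\qquad\theta=\frac{(\gamma/8)^d\,\delta}{2\,d!},\qquad\epsilon=\frac{\gamma\theta}8,$$

and let $\delta_d=\delta\epsilon$ and $\gamma_d=\epsilon$.

Suppose that $\operatorname{vol}_{d+1}(I)<\delta_d$. Starting from the left, cut $I$ into shortest possible blocks $I_1,\dots,I_J$ with $\operatorname{vol}_d(I_i)\ge\delta$. There may be a remainder with $\operatorname{vol}_d<\delta$, and it is $\gamma_{d-1}$-exposed. If $J=0$ we are done. Otherwise it suffices to show that $I'=I_1\cup\dots\cup I_J$ is $2\epsilon$-exposed.

Removing the last index of $I_i$ leaves the empty set or a $\gamma_{d-1}$-exposed block. Hence $I_i$ is $\gamma$-exposed, with witnesses $u^i$ and $j_i$. Put

$$U_i=(1-\gamma/4)u^i+(\gamma/4)\Gamma(I_i)\subseteq\Gamma(I_i).$$

By (12),

$$\langle v,y_{j_i}-z\rangle\ge(\gamma/2)\,\ell(I_i)\qquad\forall v\in U_i,\ z\in K(I_i).\tag{13}$$

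Let $W$ be the span of $d$ vectors that realize $\operatorname{vol}_d(I_1)$, and let $P$ be the orthogonal projection onto $W$. Since $\operatorname{vol}_{d+1}(I)<\delta\epsilon$, every $\xi_k$ with $k\in I$ lies within $\epsilon$ of $W$. The same is then true of every point of $\Gamma(I)$.

Projecting $d$ of the vectors $\xi_k$ changes their volume by at most $d\epsilon\le\delta/2$. So $PU_i$ contains a simplex of volume at least $(\gamma/4)^d\delta/(2\,d!)=2^d\theta$. All the sets $PU_i$ lie in the unit ball of $W$, whose volume is at most $2^d$. Averaging over this ball gives a point $w$ such that

$$\sum_{i:\ w\in PU_i}\ell(I_i)\ge\theta\,\ell(I').$$

List these indices $i$ in increasing order. Let $Y_1,\dots,Y_T$ be the corresponding points $y_{j_i}$, and let $v_1,\dots,v_T$ be points of the corresponding sets $U_i$ that project to $w$. Then $\|v_l-v_T\|\le2\epsilon$ for all $l$.

For $l<T$ we can apply (13) to $v_l$ with $z=Y_{l+1}$. Hence, for every $z\in K(I')$,

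$$\langle v_T,Y_1-z\rangle=\sum_{l<T}\langle v_T,Y_l-Y_{l+1}\rangle+\langle v_T,Y_T-z\rangle\ge\Big(\frac{\gamma\theta}2-2\epsilon\Big)\ell(I')=2\epsilon\,\ell(I').$$

This completes the induction. Since $\operatorname{vol}_{m+1}=0$, every block is $\gamma_m$-exposed.

(2°) *The length bound.* Now write $\gamma=\gamma_m$, and place the origin at the point of $K_N$ nearest to $y_0$. Let $R_k=\|y_0\|+\sum_{j<k}s_j$. Then $\|y_k\|\le R_k$ and $R_{k+1}\le(1+\Lambda)R_k$.

Put $k_0=0$, and let $k_{i+1}$ be the first $k>k_i$ with $R_k\ge(2/\gamma)R_{k_i}$, as long as there is one. The block $\{k_i,\dots,k_{i+1}-1\}$ has $\ell\ge R_{k_{i+1}}/2$. By (1°), one of its points, say $Z_i$, satisfies

$$\operatorname{dist}(Z_i,K_{k_{i+1}})\ge\gamma R_{k_{i+1}}/2\ge\gamma\|Z_i\|/2.\tag{14}$$

Since $0\in K_N$, we get $R_{k_i}\le\|Z_i\|\le R_{k_{i+1}}$, so these norms are nondecreasing. For $j>i$, convexity therefore gives $(\|Z_i\|/\|Z_j\|)Z_j\in K_{k_{i+1}}$.

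By (14), the unit vectors $Z_i/\|Z_i\|$ are at least $\gamma/2$ apart. There are at most $J_0=(1+4/\gamma)^m$ of them, and so $R_N\le(2(1+\Lambda)/\gamma)^{J_0+1}\|y_0\|$. □

**Proposition 5.** *Let $\psi$ be a proper l.s.c. convex function on $R^n$ with a minimizer $x^*$, and let $a,b>0$. Suppose that $p_k\in R^n$, $V_k\in R$, and $\sigma_k\ge0$ satisfy, for all $k\ge0$,*

(i) $\psi(p_k)\le V_k$ *and* $V_{k+1}\le V_k-a\sigma_k^2$;

(ii) $\psi(y)\ge V_k-b\sigma_k\|y-p_k\|-b\sigma_k^2$ *for all* $y$;

(iii) $\|p_{k+1}-p_k\|\le b(\sigma_k+\sigma_{k+1})$.

*Then $\sum_k\sigma_k\le c(n,a,b)(\|p_0-x^*\|+\sigma_0)$, and $p_k$ converges to a minimizer of $\psi$.*

*Proof.* By (i), $V_k\ge\min\psi$ and $\sigma_k\to0$. If $\sigma_k=0$, then (ii) gives $V_k=\min\psi$, and all later $\sigma_j$ vanish.

Put $k_0=0$. As long as $\rho_i=\sigma_{k_i}$ is positive, let $k_{i+1}$ be the first $k>k_i$ with $\sigma_k\le\rho_i/2$, and put $\ell_i=\sum_{k_i\le k<k_{i+1}}\sigma_k$. By (i),

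$$V_{k_i}-V_{k_{i+1}}\ge a\rho_i\ell_i/2.\tag{15}$$

In $R^{n+1}$ consider the nested closed convex sets $K_i=\{\psi\le V_{k_i}\}\times[0,\rho_i]$. The set $K_i$ contains $Y_i=(p_{k_i},\rho_i)$ and $(x^*,0)$.

Let $(y,s)\in K_{i+1}$. Then $\rho_i\le2(\rho_i-s)$, so (ii) and (15) give

$$\frac{a}{2b}\,\ell_i\le\|y-p_{k_i}\|+\rho_i\le3\|(y,s)-Y_i\|.$$

Thus $\ell_i\le(6b/a)\operatorname{dist}(Y_i,K_{i+1})$. On the other hand, (iii) gives $\|Y_{i+1}-Y_i\|\le(2b+1)\ell_i$.

Theorem 4 therefore applies to every initial segment of $\{Y_i\}$, with $\Lambda$ depending only on $a$ and $b$. As $\ell_i\le(6b/a)\|Y_{i+1}-Y_i\|$, the bound on $\sum\sigma_k$ follows.

By (iii), $p_k$ converges. Taking $y=x^*$ in (ii) gives $V_k\to\min\psi$. By (i) and lower semicontinuity, the limit is a minimizer. □

**Corollary 6.** *Let $\psi$ be as in Proposition 5 and let $a,b>0$. Suppose that a sequence $\{y_k\}$ in the domain of $\psi$ satisfies*

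$$\psi(y_{k+1})+a\|y_{k+1}-y_k\|^2\le\psi(y_k),\qquad\operatorname{dist}(0,\partial\psi(y_{k+1}))\le b\|y_{k+1}-y_k\|.$$

*Then it has finite length and converges to a minimizer.*

*Proof.* Apply Proposition 5 with $p_k=y_{k+1}$, $\sigma_k=\|y_{k+1}-y_k\|$, $V_k=\psi(p_k)+a\sigma_k^2$, and $\max\{1,a,b\}$ in place of $b$. □

These are the sufficient decrease and relative error conditions of [6]. We now return to Algorithm 1.

**Theorem 7.** *Let $F=0$, $\alpha>0$, and $0<\mu\le1$.*

(a) *If $E<\mu+\mu^2/2$ and $\varphi$ has a minimizer $x^*$, then every run converges to a minimizer, and*

$$\sum_k(\|x_k-p_k\|+\|p_k-x_{k+1}\|)\le c(n,\mu,E)\Big(\|x_0-x^*\|+\sqrt{\alpha(\varphi(x_0)-\varphi(x^*))}\Big).$$

(b) *If $E\ge\mu+\mu^2/2$, there is a problem on $C=[-1,1]$ with a run that alternates between two points, neither of which is a solution.*

*Proof.* (a) Lemma 3 applies with $L=0$. Adding $\mu$ times (9) to (7) and maximizing over $t_k$, we obtain

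$$(1+\mu)u_k\le E\|g_k\|^2+\mu e_{k+1}+\tfrac12\mu^2\|g_{k+1}\|^2.\tag{16}$$

Define

$$V_k=\psi(x_k)-\frac{\mu e_k+\frac12\mu^2\|g_k\|^2}{1+\mu}.$$

Since $\psi(x_{k+1})-\psi(x_k)=u_k-h_k$, inequalities (6) and (16) give

$$(1+\mu)(V_k-V_{k+1})\ge\mu^2e_k+(\mu+\tfrac12\mu^2-E)\|g_k\|^2.$$

Moreover, (6) gives $\psi(p_k)\le V_k\le\psi(x_k)$. Thus condition (i) of Proposition 5 holds with some $a=a(\mu,E)>0$. Conditions (ii) and (iii) hold with $b=5$, by (5), (10), and $p_{k+1}-p_k=t_k-g_{k+1}$.

The conclusion follows from $\|g_k\|+\|t_k\|\le6\sigma_k$ and $\mu\sigma_0^2\le\psi(x_0)-\psi(x^*)$.

(b) Let $b=(1-\mu)/2$, $\psi(y)=(|y|-b)_+$ on $C$, and $x_0=b+\mu$. The tangent model $\alpha\bar f_0(y)=y-x_0$ gives $p_0=x_0-1=-b$. The test in (2) holds because $\alpha f(x_0,p_0)=-\mu$.

Since $p_0$ minimizes $\psi$, the minimum in (3) is zero. At $x_1=-x_0$ the objective in (3) equals $\mu+\mu^2/2$, which is at most $E\|x_0-p_0\|^2$. By symmetry, $x_k=(-1)^kx_0$ is a run. □

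**Remark 8.** Part (a) fails in Hilbert space for every $E>0$. On $\ell^2\times R$ take $\alpha=1$ and $\varphi(w,s)=\frac12\sum_{i\ge1}4^{-i}w_i^2$, and start from $w_i=1/i$. Use exact steps in $w$, and let each corrector increase $s$ by $\sqrt{2E}\|g_k\|$. For $4^i\le k<2\cdot4^i$ we have $\|g_k\|\ge e^{-4}4^{-i}/(2i)$. Hence $\sum\|g_k\|=\infty$, and the run is unbounded.

## 4. Application to Variational Inequality Problems

**Assumption 9.** The bifunction has the form (1), and $F$ is $L$-Lipschitz and strongly monotone with modulus $r>0$. We put $\lambda=r/L\in(0,1]$.

Define $\nu=0$ if $\lambda^2\le1/2$, and $\nu=\min\{\mu,\,1-\sqrt{(3-4\lambda^2)_+}\}$ otherwise. Let

$$E^*(\mu,\lambda)=\begin{cases}2\mu\lambda^2,&\lambda^2\le1/2,\\ \mu(1+\nu)-\nu^2/2,&\lambda^2>1/2.\end{cases}\tag{17}$$

In particular, $E^*(1,\lambda)=\min\{2\lambda^2,3/2\}$. For $\lambda^2\ge3/4$ we recover the constant $\mu+\mu^2/2$ of Theorem 7.

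**Theorem 10.** *If $E<E^*(\mu,\lambda)$, there is $\eta_0>0$, depending only on $\mu$, $\lambda$, and $E$, with the following property. Under Assumption 9, every run with $\alpha L\le\eta_0$ converges to the unique solution of* (EP).

*Proof.* If $\lambda=1$, we may decrease $r$ slightly without changing $E^*$. So assume $\lambda<1$, and let $\eta\le\lambda$. The exact step $x\mapsto\operatorname{prox}_\psi(x-A(x))$ is then a contraction, with factor at most $(1-2\lambda\eta+\eta^2)^{1/2}$. Its fixed point is the unique solution.

Place the origin at the solution. Replace $F$ by $F-F(0)$ and $\varphi$ by $\varphi+\langle F(0),\cdot\rangle-\varphi(0)$. This leaves $f$ unchanged and gives $A(0)=0$ and $\psi\ge\psi(0)=0$.

Since $q_k-A(p_k)\in\partial\psi(z_k)$, we have $\langle q_k-A(p_k),z_k\rangle\ge0$. Hence $\lambda\eta\|z_k\|\le(1+\eta)\|q_k\|$, and

$$\|A(p_k)\|\le\eta\|p_k\|\le3\|q_k\|/\lambda.\tag{18}$$

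By (10) and (18), it suffices to prove that $\sum\sigma_k^2<\infty$.

Fix $N\ge1$, keep the first $N$ iterations, and make all later iterations exact. The points of the new run tend to zero geometrically. So do their values under $\psi$, because $0\le\psi(y)\le\langle w-y,y\rangle$ whenever $y=\operatorname{prox}_\psi(w)$. All series below therefore converge absolutely. We shall bound

$$S^2=\|x_0\|^2+\sum_{k\ge0}\sigma_k^2$$

independently of $N$.

For $k<0$ set $x_k=p_k=z_k=0$ and $e_k=0$, and keep the definitions of $g_k,t_k,q_k$. Letters without subscripts now denote sequences in $\ell^2(Z,R^n)$, and $T$ is the shift, $(Tp)_k=p_{k+1}$. Put

$$a_k=A(p_k),\qquad G=Tg,\qquad v=Tp-p=t-G,\qquad D=-\langle a,v\rangle.$$

Constants in $O(\cdot)$ depend only on $\mu$, $\lambda$, and $E$. By (10) and (18), the norms of $t,G,q,v,a$, and $\eta p$ are $O(S)$.

(1°) *An energy inequality.* The terms containing $\psi$ telescope, so

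$$\sum_{k\ge0}(h_k-u_k)=\psi(x_0)+D+\sum_{k\in Z}\langle A(x_{k+1})-A(p_k),G_k\rangle=\psi(x_0)+D+O(\eta S^2).\tag{19}$$

If $\lambda^2\le1/2$, put

$$\vartheta=2\lambda^2,\qquad Q=\tfrac\vartheta2(\|t\|^2+\|q\|^2)+\tfrac{1-\vartheta}2\|t+q\|^2,$$

and combine (6), (7), (8) with weights $\vartheta,\vartheta,1-\vartheta$. If $\lambda^2>1/2$, put

$$\vartheta=1+\nu,\qquad Q=\tfrac12\|t-\nu G\|^2+\tfrac12\|q\|^2,$$

and combine (6), (7), (9) with weights $\vartheta,1,\nu$. In both cases, summation over $k\ge0$ gives

$$\vartheta\sum_{k\ge0}(h_k-u_k)\ge Q+(E^*-E)\|g\|^2+(\vartheta\mu-\nu)\sum_ke_k-\tfrac12\|x_0-\nu g_0\|^2.$$

Here $\vartheta\mu-\nu>0$. By (19), for small $\eta$ we obtain $\vartheta D\ge Q+2cS^2-K$, where $c=c(\mu,\lambda,E)>0$ and $K\ge0$ is independent of $N$.

We claim that $cS^2\le K$. Suppose otherwise. Then $S>0$ and

$$\vartheta D\ge Q+cS^2.\tag{20}$$

(2°) *Comparison with time shifts.* For $X\in\{G,q\}$ and all $j\in Z$,

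$$\langle X-a,\,p-T^jp\rangle\ge-O(S^2).\tag{21}$$

Indeed, summing the subgradient inequalities at the points $z_k$ gives $\langle q-a,z-T^jz\rangle\ge0$. Replacing $z=p-q$ by $p$ costs $O(S^2)$.

Likewise, let $x'=Tx=p+t$ and $a'_k=A(x_{k+1})$. Summing (5) gives $\langle G-a',x'-T^jx'\rangle\ge-\sum_ke_k$. Replacing $x'$ by $p$ costs $O(S^2)$. Replacing $a'$ by $a$ then costs at most $2\eta\|t\|\|p\|=O(S^2)$.

(3°) *Separation of frequencies.* We use the Fourier transform on $[-\pi,\pi]$, under which $T$ is multiplication by $e^{i\omega}$. Let $\mathcal H$ be the Hilbert transform, with multiplier $-i\operatorname{sgn}\omega$. It is orthogonal and skew-adjoint, and it commutes with $T$.

Let $\delta$ be the reciprocal of a large integer, to be fixed at the end. Consider the values $M=\delta^{-(2l+1)}$ with $0\le l<\delta^{-2}$. The bands $\delta/M<|\omega|\le1/(\delta M)$ are disjoint, so for one of these values the part of $v$ in the band has norm at most $\delta\|v\|$. Fix this $M$. We have $1/M\le\delta$, and $\eta M\le\delta$ once $\eta$ is small in terms of $\delta$.

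Let $y$ be the part of $v$ with frequencies $|\omega|\le\delta/M$. We use the following multiplier, which is of the type introduced by Zames and Falb [14]:

$$\mathcal R=\sum_{|j|\ge M}\frac{I-T^j}{\pi j^2}.$$

Recall that $\sum_{j\ne0}(1-\cos j\omega)/(\pi j^2)=|\omega|-\omega^2/(2\pi)$. Hence the symbol $m$ of $\mathcal R$ satisfies $0\le m(\omega)\le|\omega|$, $m(\omega)=O(1/M)$, and $m(\omega)=|\omega|+O(M\omega^2)$.

The functions

$$\frac{e^{\pm iM\omega}-1}{\pm M(e^{i\omega}-1)}\qquad\text{and}\qquad\frac{m(\omega)}{e^{i\omega}-1}$$

are therefore $O(\min\{1,1/(M|\omega|)\})$. They differ from $1$ and $-i\operatorname{sgn}\omega$, respectively, by $O(M|\omega|)$. Applying them to the parts of $v$ below, in, and above the chosen band, we get

$$\pm\frac{T^{\pm M}p-p}{M}=y+O(\delta S),\qquad\mathcal Rp=\mathcal Hy+O(\delta S).\tag{22}$$

The sequence $(T^Mp-p)/M$ is the average of $T^jv$ over $0\le j<M$, and $\|T^{-j}a-a\|\le\eta j\|v\|$. Consequently,

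$$\langle a,y\rangle=-D+O(\delta S^2).\tag{23}$$

Put $B=\langle a,\mathcal Rp\rangle$. Use (21) first with $j=\pm M$, and then sum it with the weights that define $\mathcal R$. By (22) and (23),

$$\langle X,y\rangle=-D+O(\delta S^2),\qquad\langle X,\mathcal Hy\rangle\ge B-O(\delta S^2)\qquad(X=G,q).\tag{24}$$

(4°) *A lower bound for $B$.* The form

$$[w,w']=\langle w,\mathcal Rw'\rangle=\sum_{|j|\ge M}\frac{\langle w-T^jw,\,w'-T^jw'\rangle}{2\pi j^2}$$

is symmetric and positive semidefinite. Assumption 9, applied term by term, gives $B=[a,p]\ge\lambda\eta[p,p]$ and $[a,a]\le\eta^2[p,p]$.

For this form, $p$ and $\mathcal Hp$ are orthogonal and have equal length. Bessel's inequality gives

$$B^2+[a,\mathcal Hp]^2\le[a,a][p,p]\le B^2/\lambda^2.$$

By (22), (23), and $\mathcal H^2=-I$, we have $[a,\mathcal Hp]=D+O(\delta S^2)$. Since $B\ge0$,

$$B\ge\tau D-O(\delta S^2),\qquad\tau=\lambda/\sqrt{1-\lambda^2}.\tag{25}$$

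(5°) *Projection onto a plane.* Let $s=\|y\|$. For small $\delta$, (20) and (23) show that $s\ge c'S$ with $c'=c'(\mu,\lambda,E)>0$. Put $d=D/s$, which is positive and $O(S)$.

With respect to the orthonormal pair $y/s$, $\mathcal Hy/s$, the sequence $v$ has coordinates $(s,0)$. By (24) and (25), up to errors $O(\delta S)$, both $G$ and $q$ have first coordinate $-d$ and second coordinate at least $\tau d$.

The quantity $Q$ is a sum of squared norms, so projection onto this plane does not increase it. Substituting $t=v+G$ and $D=sd$, we find

$$Q-\vartheta D\ge\tfrac12s^2-2sd+\beta(1+\tau^2)d^2-O(\delta S^2).$$

Here $\beta=2-\vartheta$ if $\lambda^2\le1/2$, and $\beta=\frac12(1-\nu)^2+\frac12$ otherwise. In both cases $\beta\ge2(1-\lambda^2)=2/(1+\tau^2)$. Thus

$$Q-\vartheta D\ge\tfrac12(s-2d)^2-O(\delta S^2).$$

This contradicts (20) if we choose first $\delta$ and then $\eta_0$ small enough. Hence $S^2\le K/c$ for every $N$, and $\sum\sigma_k^2<\infty$ for the original run. □

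**Theorem 11.** *Let $0<r\le L$ and $E>E^*(\mu,r/L)$. For every sufficiently small $\alpha>0$, there is a problem on $C=R^3$ that satisfies Assumption 9 and has a run staying at a constant positive distance from the solution.*

*Proof.* Choose $\rho,m\ge0$ with $\rho^2+m^2=1$ and $\rho^2+\nu m^2=\mu$. Explicitly, $(\rho,m)=(0,1)$ if $\nu=\mu$, and $\rho^2=(\mu-\nu)/(1-\nu)$ otherwise. Let $\eta<\lambda$, and put

$$b=m(1-\nu)/2,\qquad s_0=m(1+\nu)/2,\qquad\kappa=m-\alpha rs_0\ge0.$$

Identify $R^3$ with $\mathbb C\times R$, choose $\theta$ with $\cos\theta=\lambda$, and define

$$F(w,s)=(Le^{i\theta}w,\,rs),\qquad\psi(w,s)=\kappa(|s|-b)_+.$$

Assumption 9 holds, and the solution is $0$.

Start at $x=(w,s_0)$ with $|w|=\rho/\eta$. The unit vector $g=(\eta e^{i\theta}w,m)$ is a subgradient of $\alpha f(x,\cdot)$ at $x$. The model $\alpha\bar f(y)=\langle g,y-x\rangle$ gives $p=((1-\eta e^{i\theta})w,-b)$ and $\alpha\bar f(p)=-1$. The test in (2) holds because

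$$-\alpha f(x,p)=\rho^2+\alpha rs_0m+\kappa\nu m\ge\rho^2+\nu m^2=\mu.$$

The corrector problem separates, and its first component has the minimizer $(1-\eta e^{i\theta})^2w$. Let $w'$ be the point of modulus $\rho/\eta$ nearest to this minimizer. Their distance is $\rho(2\lambda-\eta)$. In the second component, the minimum value is $O(\eta^2)$ and the value at $-s_0$ is $(\nu+\nu^2/2)m^2+O(\eta)$.

So the objective in (3) at $(w',-s_0)$ exceeds its minimum by

$$2\lambda^2\rho^2+(\nu+\nu^2/2)m^2+O(\eta)=E^*(\mu,\lambda)+O(\eta).$$

This equality is immediate if $\nu=0$ or $\nu=\mu$. In the remaining case it follows from $2\lambda^2=1+\nu-\nu^2/2$.

Since $\|x-p\|=1$, the point $(w',-s_0)$ is an admissible next iterate for small $\eta$. By symmetry the step can be repeated forever. □

**Remark 12.** With errors measured in value as in (3), the tolerances stated without proof in [1, Theorem 25] can be too large. Take $F(x)=x$ on $R$ and, in the notation of [1], $\mu=c=1/2$ and $r=d=\beta=L=1$. Those tolerances are then of order $1/\alpha$ as $\alpha\to0$. However, every $E\ge2$ permits the run $x_{k+1}=((1-\alpha)^2+\alpha\sqrt{2E})x_k$, which is unbounded if $x_0\ne0$.

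## 5. Conclusions

For the Euclidean method with a constant step size and $0<\mu\le1$, we have found the critical corrector tolerance in two settings. It is $\mu+\mu^2/2$ for solvable convex minimization problems in finite dimension. It is given by (17) for strongly monotone mixed variational inequalities with a Lipschitz operator and small steps.

We have not decided the case $E=E^*(\mu,\lambda)$ in Section 4. Non-Euclidean auxiliary functions and bifunctions not of the form (1) remain to be studied. The constant in Theorem 4 is very large, and its true dependence on $m$ and $\Lambda$ is also left open.
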